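# The Generalized Skew Spectrum Is Complete at Polynomial Order on Rational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Skew Spectrum of Bellante, Plávala and Luongo encodes a graph, multilayer graph or hypergraph as a function on the symmetric group $\mathbb S_n$, and embeds it through its $k$-correlations. For real-valued functions, completeness requires order at least $e^{(1+o(1))\sqrt{n\ln n}}$. We prove that for rational-valued functions, order $n^{O(1)}$ always suffices. The bound does not depend on the size of the hyperedges, the number of layers, or the bit length of the weights, and it needs no genericity assumption. It follows from a theorem on all finite groups, which extends the Grünbaum–Moore theorem on rational cyclic signals to the non-abelian setting. In particular, order $O(\log^{10}|G|)$ suffices on every solvable group $G$. A second argument gives order $|G|^{o(1)}$ on every finite group, whereas real data can require order $|G|$.

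## 1. Introduction

A permutation-invariant embedding is *complete* if it gives different vectors to non-isomorphic inputs. Kondor and Borgwardt (2008) obtained such embeddings, in general incomplete, from the triple correlation of a function on $\mathbb S_n$. Bellante, Plávala and Luongo (2025) extended this construction to vector-valued functions, which encode attributes, layers and hyperedges, and to correlations of any order $k$. They asked at which order the family becomes complete, and proposed extending it to arbitrary homogeneous spaces $G/H$.

Over the reals, the answer deteriorates as the structures become richer. Hypergraphs with edges of size $r$ need order $\Omega_r(n^r)$, and general functions on $\mathbb S_n$ need superpolynomial order. The standard examples, however, have weights such as $\cos(2\pi j/m)$. Counts, labels and floating-point numbers are rational. On a cyclic group of order $m$ this distinction is decisive: real signals need order $m$, but rational signals need only order six (Grünbaum and Moore, 1995). That proof relies on the Fourier coefficients being scalars.

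This suggests the following question:

> *Does rationality also collapse the order of completeness on $\mathbb S_n$, and on other non-abelian groups?*

We show that it does, with three results.

1. *The symmetric group.* Correlations of order at most $n^C$ determine every $f:\mathbb S_n\to\mathbb Q^d$ up to translation, for an absolute constant $C$. Order $\binom n2$ is necessary.
2. *A structural bound.* On any finite group, the order is polynomial in $\log|G|$ and in the permutation degrees of the non-abelian composition factors.
3. *A universal bound.* On every finite group, order $\exp(O(\sqrt{\log|G|\log\log|G|}))$ suffices.

| Data | Real values | Rational values (this paper) |
|---|---|---|
| Functions on $\mathbb S_n$ | at least $e^{(1+o(1))\sqrt{n\ln n}}$ | $n^{\Theta(1)}$ |
| Weighted $r$-uniform hypergraphs | $\Omega_r(n^r)$ | at most $n^C$, for all $r$ |
| Functions on a solvable group | up to $\lvert G\rvert$ | $O(\log^{10}\lvert G\rvert)$ |
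| Functions on any finite group | up to $\lvert G\rvert$ | $\lvert G\rvert^{o(1)}$ |

The first two results use the classification of finite simple groups. The solvable case and the universal bound do not.

## 2. Background

**Notation.** All groups are finite. A *section* of $G$ is a quotient of a subgroup. A *module* is a finite-dimensional representation over $\mathbb Q$. Polynomials may have complex coefficients unless stated otherwise. A *covariant* is an equivariant polynomial map between modules, with rational coefficients. We put $L=\max(2,\log_2|G|)$.

For a non-abelian simple group $T$, let $m(T)$ be the least index of a proper subgroup. Let $\mu(G)$ be the largest $m(T)$ over the non-abelian composition factors of $G$, with $\mu(G)=1$ if $G$ is solvable.

If a subgroup of $\mathbb S_n$ maps onto $T$, the first proper image along its point-stabilizer chain has index at most $n$. Hence $m(T)\le n$. Every simple section of $G$ is a section of a composition factor, so $\mu$ does not increase on passing to sections. In proofs we keep the values $L$ and $\mu$ of the ambient group when working with its sections.

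### 2.1 Correlations

Following Bellante et al. (2025), the Multi-Orbit $k$-correlation of $f:G\to\mathbb R^d$ is
$$
\mathcal S_f^{(k)}(g_1,\dots,g_{k-1})=\frac1{|G|}\sum_{g\in G}f(g)\otimes f(gg_1)\otimes\dots\otimes f(gg_{k-1}).
$$
The $k$-Spectrum is its Fourier transform in the last argument, and carries the same information.

A function on $G/H$ is a right-$H$-invariant function on $G$. For instance, a weighted hypergraph with adjacency tensor $A$ gives $f(g)=A_{g(n),\dots,g(n-r+1)}$. Further layers and attributes give further coordinates of $f$. Two such structures are isomorphic exactly when their functions are left translates.

The entries of $\mathcal S^{(k)}_f$ are the averages of the degree-$k$ monomials over the translation orbit of $f$. Thus two functions have the same correlations up to order $k$ exactly when every polynomial of degree at most $k$ has the same average on their two orbits.

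**Definition 2.1 (Rational order of completeness).** Let $k_{\mathbb Q}(G)$ be the least $k$ such that, for every $d$, any two functions $G\to\mathbb Q^d$ with the same correlations up to order $k$ are left translates.

An upper bound on $k_{\mathbb Q}(G)$ applies to all spaces $G/H$ at once.

### 2.2 Earlier completeness results

For unrestricted values, Noether's bound (1916) gives order $|G|$, which is sharp for cyclic groups. Hegedűs, Maróti and Pyber (2019) improve it for non-cyclic groups; their bound for $\mathbb S_n$ has the form $n!/2^{\Theta(n)}$. Göbel's bound (1995) gives $O(n^{2r})$ for $r$-uniform hypergraphs. For weighted graphs, Hordan et al. (2026) prove a quadratic lower bound and a cubic upper bound. Kakarala (1992) shows that order three suffices for functions whose Fourier matrices are all invertible, a condition that graph functions fail.

For Boolean functions, order $O(\log|G|)$ follows from counting arguments in reconstruction theory (Müller, 1977; Alon et al., 1989). Those arguments lose their strength when there are many distinct values.

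For rational values, Grünbaum and Moore (1995) treat cyclic groups. Radcliffe and Scott (1998), Pebody (2004), and Casper and Orozco (2025) develop the abelian case further. We know of no comparable earlier bound for $\mathbb S_n$ or for general solvable groups.

### 2.3 Facts about finite groups

**Definition 2.2 (Dense subgroup).** A subgroup $H\le G$ is *$X$-dense* if it is transitive on every transitive $G$-set of size at most $X$. Equivalently, $HK=G$ whenever $[G:K]\le X$.

Density passes to quotients. If $K\le G$, then $H\cap K$ is $(X/[G:K])$-dense in $K$, because $HK'=G$ and $K'\le K$ imply $(H\cap K)K'=K$.

**Lemma 2.3 (Simple groups).** *There is an absolute constant $c$ such that every non-abelian simple group $T$, with $m=m(T)$, has the following properties.*

1. *$\operatorname{Out}(T)$ has order at most $m$, and is solvable of derived length at most three.*
2. *Some nonidentity element of $T$ has at most $m^c$ images under $\operatorname{Aut}(T)$.*
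3. *If $T\le A\le\operatorname{Aut}(T)$, every $m^c$-dense subgroup of $A$ contains $T$.*

Call a group a *layer* if it is a direct product of an abelian group and non-abelian simple groups. Let $h(G)$ be the least length of a series of normal subgroups of $G$ whose factors are layers.

**Lemma 2.4 (Few layers).** *We have $h(G)\le8\log_2L+13$. If $G$ is solvable, then $h(G)\le3\log_2L+9$. The parameter $h$ does not increase under quotients.*

Both lemmas follow from published results, as shown in Appendices A and B.

We also use Scott's lemma (1980): a subdirect product of non-abelian simple groups is a direct product of full diagonal subgroups. In particular, if it is proper, its projection to some pair of factors is the graph of an isomorphism.

## 3. Completeness on rational data

**Theorem 3.1 (Polynomial order).** *There is an absolute constant $C$ such that every finite group satisfies*
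$$
k_{\mathbb Q}(G)\le\big(\mu(G)\,L\big)^C .
$$
*In particular, $k_{\mathbb Q}(G)\le n^{O(1)}$ for every $G\le\mathbb S_n$. For solvable groups, $k_{\mathbb Q}(G)=O(L^{10})$.*

For groups of Lie type, $\mu(G)$ can be a fixed power of $|G|$. The next theorem covers that case. The *rank* of a simple group means its degree if it is alternating, its untwisted Lie rank if it is of Lie type, and one if it is sporadic.

**Theorem 3.2 (All finite groups).** *Every finite group satisfies*
$$
k_{\mathbb Q}(G)\le\exp\big(O(\sqrt{L\log L})\big).
$$
*If all its non-abelian simple sections have rank at most $r$, where $r\ge1$, then also $k_{\mathbb Q}(G)\le L^{O(r\log L)}$.*

Rationality is essential, and polynomial growth on $\mathbb S_n$ is unavoidable. Both facts come from familiar constructions: the rotation argument used by Hordan et al. (2026), and the Vandermonde determinant.

**Proposition 3.3 (Lower bounds).**

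1. *If an element of $G$ has a cycle of length $m$ on $G/H$, then real functions on $G/H$ need correlations of order at least $m$.*
2. *For $n\ge3$, we have $k_{\mathbb Q}(\mathbb S_n)\ge\binom n2$.*

*Proof.* For (1), let $f_t$ have value $\cos(t+2\pi j/m)$ at the $j$-th point of the cycle, and zero elsewhere. A correlation entry of order less than $m$ is a trigonometric polynomial in $t$ of degree less than $m$. It has period $2\pi/m$, so it is constant. There are infinitely many distinct $f_t$, so they cannot all be translates.

For (2), let $f(g)=g(n)$ on even permutations and zero on odd ones. Define $f'$ with the parities exchanged. A translation relating them would have to be odd and fix every point, so none exists. Each difference between their order-$k$ correlation entries is either zero or of the form
$$
\frac1{n!}\sum_g\operatorname{sgn}(g)\prod_{i=1}^n g(i)^{a_i},\qquad \sum_i a_i=k.
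$$
If $k<\binom n2$, two exponents coincide and the sum vanishes. ∎

In the regular action of $\mathbb S_n$, the longest cycle has length $e^{(1+o(1))\sqrt{n\ln n}}$ (Landau, 1903). For fixed $r$ and large $n$, take a permutation with $r$ cycles of distinct prime lengths in $[n/2r,n/r]$. It has a cycle of length at least $(n/2r)^r$ on $r$-subsets. This gives the real lower bounds in the introduction.

**Intuition.** We isolate one point of an orbit by repeatedly restricting to a proper subgroup. Each restriction multiplies by a polynomial, so the degrees add. To find one restriction, we examine a normal subgroup at the bottom of $G$. If it is abelian, either we can remove it at a factor of six in degree, or Galois conjugation forces the coordinates to be scaled roots of unity. If it is non-abelian, reduction modulo a small prime detects a subset of a small $G$-set, and interpolation isolates that subset exactly.

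### 3.1 From completeness to cuts

Let $R(G)$ be the least $k$ such that, for every vector $x$ in every module, every function on $Gx$ is the restriction of a polynomial of degree at most $k$.

**Definition 3.4 (Cut).** A *cut* for $(G,x)$ is a polynomial $P$ such that $P(x)\ne0$ and $\{g:P(gx)\ne0\}$ lies in a proper subgroup of $G$.

If $\Phi$ is a covariant and $P$ is a cut for $(G,\Phi(x))$, then $P\circ\Phi$ is a cut for $(G,x)$. When seeking a cut, we may replace the module by the span of $Gx$, and $G$ by the quotient acting faithfully on that span.

**Lemma 3.5 (Reduction to cuts).**

1. *$k_{\mathbb Q}(G)\le R(G\wr\mathbb S_2)$.*
2. *Suppose $(G',x)$ has a cut of degree at most $K$ whenever $G'\le G$ does not fix $x$. Then $R(G)\le LK$.*

*Proof.* (1) Let $Gx\ne Gy$. The orbit of $(x,y)$ under $G\wr\mathbb S_2$ is the disjoint union of $Gx\times Gy$ and $Gy\times Gx$. Some polynomial of degree at most $k=R(G\wr\mathbb S_2)$ equals one on the first part and zero on the second. If the moments of $Gx$ and $Gy$ agreed up to degree $k$, its averages over the two parts would agree.

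(2) Put $G_0=G$. While $G_i$ does not fix $x$, choose a cut $P_i$ for $(G_i,x)$, with associated proper subgroup $G_{i+1}$. The process stops after at most $L$ steps. If $\prod_iP_i(gx)\ne0$, then $g$ lies successively in $G_1,G_2,\dots$, and so $gx=x$. The product is therefore a nonzero multiple of the indicator of $x$. Its translates span all functions on $Gx$. ∎

Passing from $G$ to $G\wr\mathbb S_2$ preserves the non-abelian simple sections and solvability, and multiplies $L$ by at most three. It therefore suffices to prove Theorems 3.1 and 3.2 with $R(G)$ in place of $k_{\mathbb Q}(G)$.

We will use the standard halving argument twice.

**Lemma 3.6 (Halving).** *Suppose a family of functions separates the points of a nonempty set of size at most $2^L$. Then some point is an intersection of at most $L$ level sets of these functions.*

*Proof.* While more than one point remains, choose a function that is nonconstant on the remaining set, and keep its smallest nonempty level set. Each step at least halves the size. ∎

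## 4. Abelian layers

The next lemma builds on the Galois argument of Grünbaum and Moore. The relevant difference is that $G$ is arbitrary. Only the subgroup $N$ is abelian.

**Lemma 4.1 (Roots of unity).** *Let $N\le G$ be abelian, and let $x$ be a vector in a $G$-module. Suppose every $N$-invariant polynomial of degree at most six is constant on $Gx$. Then the indicator of $x$ on $Gx$ is a polynomial of degree at most $3L$.*

*Proof.* Let $e$ be an even multiple of the exponent of $N$, and put $F=\mathbb Q(\zeta_e)$. For a unit $a$ modulo $e$, let $\sigma_a$ be the automorphism $\zeta_e\mapsto\zeta_e^a$. By the Chinese remainder theorem, every even residue modulo $e$ is a sum of two units. Consequently every residue is a sum of at most three.

Choose a basis of linear forms over $F$ consisting of eigenvectors for $N$. Let $\ell$ be one of them, with character $\chi$. Applying $\sigma_a$ to its coefficients gives a form $\ell_a$ with character $\chi^a$. Since every $y\in Gx$ is rational,
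$$
\ell_a(y)=\sigma_a(\ell(y)).
$$
The product $\ell_1\ell_{-1}$ is $N$-invariant, so $|\ell(y)|$ is constant on $Gx$. Discard $\ell$ if this constant is zero. Otherwise put $z_a(y)=\ell_a(y)/\ell_a(x)$. The hypothesis gives
$$
z_{a_1}(y)\cdots z_{a_j}(y)=1
\quad\text{whenever } j\le6 \text{ and } a_1+\dots+a_j\equiv0\pmod e. \tag{1}
$$

Fix $y\in Gx$ and any place $v$ of $F$, and set $\lambda(a)=\log|z_a(y)|_v$. By (1), $\lambda(-a)=-\lambda(a)$. Choose $a$ maximizing $\lambda$, and write $-4a\equiv b+b'$ with $b,b'$ units. Applying (1) again,
$$
4\lambda(a)=\lambda(-b)+\lambda(-b')\le2\lambda(a).
$$
Thus $\lambda$ vanishes identically. By Kronecker's theorem, $z_1(y)$ is a root of unity. Since $e$ is even, it is an $e$-th root of unity, and hence $z_a(y)=z_1(y)^a$.

Every power of $z_1$ is therefore a product of at most three of the linear forms $z_a$ on $Gx$. It follows that the indicator of each level set of $\ell$ has degree at most three. The retained forms separate the points of $Gx$. Lemma 3.6 gives a point indicator of degree at most $3L$, which we translate to $x$. ∎

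**Corollary 4.2 (Abelian step).** *Let $N$ be an abelian normal subgroup of $G$, and suppose $G$ does not fix $x$. At least one of the following holds.*

1. *$(G,x)$ has a cut of degree at most $3L$.*
2. *There is a covariant $\Phi$ of degree at most six into a $(G/N)$-module such that $G$ does not fix $\Phi(x)$.*

*Proof.* Let $W$ be the space of rational $N$-invariant polynomials of degree at most six. It is a $(G/N)$-module. Let $\Phi(y)\in W^*$ be evaluation at $y$.

If $G$ fixes $\Phi(x)$, every member of $W\otimes\mathbb C$ is constant on $Gx$. Lemma 4.1 then gives the indicator of $x$. This is a cut, because the stabilizer of $x$ is proper. ∎

## 5. Non-abelian layers

Fix a prime $p$ that does not divide the order of the ambient group. By Chebyshev's estimate we may take $p=O(L)$. Put
$$
\kappa=pL,\qquad X=L^3\mu^{c+4},
$$
where $c$ is the constant of Lemma 2.3.

### 5.1 Reduction modulo a prime

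Let $\mathcal O$ be the ring of rationals with denominator prime to $p$. A *lattice* $\Lambda$ is a $G$-stable, finitely generated $\mathcal O$-submodule that spans its module. A polynomial is *integral* if its coefficients in a basis of $\Lambda$ lie in $\mathcal O$. The *residual stabilizer* of $x\in\Lambda$ is
$$
H=\{g\in G:gx-x\in p\Lambda\}.
$$

**Lemma 5.1 (Detecting subsets).** *Let $x\in\Lambda$ have residual stabilizer $H$.*

1. *There is an integral polynomial $q$ of degree at most $\kappa$ with $q(gx)\equiv\mathbf 1_H(g)\pmod p$.*
2. *Let $\Delta$ be an $H$-invariant subset of a finite $G$-set $\Omega$. There are integral polynomials $\phi_\omega$, for $\omega\in\Omega$, of degree at most $\kappa$ such that*
$$
\phi_\omega(uy)=\phi_{u^{-1}\omega}(y)\quad(u\in G),
\qquad
\phi_\omega(x)\equiv|H|\,\mathbf 1_\Delta(\omega)\pmod p. \tag{2}
$$

*Proof.* Apply Lemma 3.6 to the coordinates on the orbit of $x$ in $\Lambda/p\Lambda$. The level set $y_i=a$ has indicator $1-(y_i-a)^{p-1}$. Translating the resulting point indicator to $x$ and lifting it gives $q$.

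For (2), set
$$
\phi_\omega(y)=\sum_{g\in G}\mathbf 1_\Delta(g\omega)\,q(gy).
$$
The first identity follows by a change of variable. Modulo $p$, only $g\in H$ contribute at $x$, which gives the second. ∎

To use the lemma cheaply, we need a small $G$-set on which $H$ has more orbits than $G$.

### 5.2 Dense subgroups

**Proposition 5.2 (Density forces containment).** *Every $X$-dense subgroup $H\le G$ contains every non-abelian minimal normal subgroup of $G$.*

*Proof.* We use induction on $|G|$. Applied to proper quotients, the induction hypothesis says that
$$
E_1\le HE_2\quad\text{for every non-abelian chief factor }E_1/E_2\text{ with }E_2\ne1. \tag{3}
$$

By a *factor* we mean a simple direct factor of a non-abelian minimal normal subgroup of $G$. Each factor has at most $L$ conjugates. We begin with two observations.

**(A)** *For every factor $T$, the group induced on $T$ by $N_H(T)$ contains $\operatorname{Inn}(T)$.*

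Indeed, $N_H(T)$ is $(X/L)$-dense in $N_G(T)$, so Lemma 2.3(3) applies. It follows that every solvable normal subgroup of $N_H(T)$ centralizes $T$.

**(B)** *Let $T\ne T'$ be factors, and let $\theta:T\to T'$ be an isomorphism. Suppose $K$ contains and normalizes both factors, and $[G:K]\le L^3\mu^c$. Then $H\cap K$ does not normalize the graph of $\theta$.*

To see this, let $\Omega$ be the $\operatorname{Aut}(T)$-orbit of a subgroup of index $m(T)$. Then $|\Omega|\le\mu^2$. Since $H\cap K$ is $\mu^4$-dense in $K$, the two groups have the same orbits on $\Omega\times\theta(\Omega)$. If $H\cap K$ normalized the graph of $\theta$, it would preserve $\{(Y,\theta(Y)):Y\in\Omega\}$. But $T$ does not preserve this set, because it moves the first coordinate and fixes the second.

Now suppose that a non-abelian minimal normal subgroup $N$ is not contained in $H$.

*Step 1: $H\cap N=1$.* By density, $H$ is transitive on the factors of $N$. By (A), the projections of $H\cap N$ to these factors are therefore all trivial or all surjective. In the second case, Scott's lemma gives two factors on which the projection is the graph of an isomorphism. This contradicts (B) with $K=N_G(T)\cap N_G(T')$.

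*Step 2: $C_G(N)=1$.* Otherwise $G$ has another minimal normal subgroup $N'$. By (3), $N\le HN'$. Hence $D=H\cap NN'$ projects onto $N$, and $N'\not\le H$.

Since $D\cap N=1$, the group $D$ embeds in $N'$, so $N'$ is non-abelian. Step 1 gives $H\cap N'=1$. By symmetry, $D$ also projects onto $N'$. Thus $D$ is the graph of an isomorphism $N\to N'$. Restricting it to one factor contradicts (B).

*Step 3: a minimal normal subgroup of $H$ moves a factor.* By (A), $H\ne1$. Let $N_0$ be a minimal normal subgroup of $H$.

Suppose $N_0$ normalizes every factor of $N$. By Steps 1 and 2, it embeds in the product of their outer automorphism groups, so it is solvable. By (A), it centralizes every factor, contradicting Step 2.

*Step 4: two factors are linked.* Every nonidentity $u\in N_0$ moves some factor of $N$, because its $H$-conjugates generate $N_0$. Given $u$, choose $T$ with $T'=uTu^{-1}\ne T$, and let $\theta:T\to T'$ be conjugation by $u$.

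If $h\in H$ normalizes $T$ and $T'$, then
$$
z=h^{-1}u^{-1}hu\in N_0\cap N_H(T).
$$
If $z$ centralizes $T$, then $h$ normalizes the graph of $\theta$.

If $N_0$ is abelian, (A) shows that $z$ always centralizes $T$. This contradicts (B) with $K=N_G(T)\cap N_G(T')$.

Suppose $N_0$ is non-abelian. In a descending chief series of $G$ through $N$, let $E_1$ be the last term containing $N_0$, and let $E_2$ be the next term. Then $N_0\cap E_2=1$ and $N\le E_2$. The chief factor $E_1/E_2$ is non-abelian. By (3), the image of $N_0$ is normal in it, and is therefore a product of some of its simple factors.

By Lemma 2.3(2), we can choose $u\in N_0\setminus\{1\}$ so that $uE_2$ has at most $L\mu^c$ conjugates under $G$. For this $u$, put
$$
K=N_G(T)\cap N_G(T')\cap C_G(uE_2),
$$
where the last group centralizes the element $uE_2$ of $G/E_2$. Then $K$ contains $N$ and has index at most $L^3\mu^c$. For $h\in H\cap K$, we have $z\in N_0\cap E_2=1$. This again contradicts (B). ∎

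**Corollary 5.3 (Non-abelian step).** *If a non-abelian minimal normal subgroup $N$ does not fix $x$, then $(G,x)$ has a cut of degree at most $\kappa X^2$.*

*Proof.* Subtracting the $N$-average is a linear covariant. We may therefore assume $x\ne0$ and $\sum_{u\in N}ux=0$. Let $\Lambda$ be the $\mathcal O$-span of $Gx$. Then $x\notin p\Lambda$.

The residual stabilizer $H$ does not contain $N$, since otherwise $|N|x\in p\Lambda$. By Proposition 5.2, there is a transitive $G$-set $\Omega$ of size at most $X$ with an $H$-orbit $\Delta\ne\Omega$. Take the polynomials from Lemma 5.1, and define
$$
P(y)=\prod_{\omega\in\Delta}\ \prod_{\omega'\notin\Delta}\big(\phi_\omega(y)-\phi_{\omega'}(x)\big).
$$
At $y=x$, every factor is congruent to $|H|$ modulo $p$, so $P(x)\ne0$.

If $u$ does not stabilize $\Delta$, then $u^{-1}\omega\notin\Delta$ for some $\omega\in\Delta$. By (2), one factor of $P(ux)$ is exactly zero. The stabilizer of $\Delta$ is a proper subgroup, so $P$ is a cut. ∎

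## 6. Degree analysis

*Proof of Theorem 3.1.* Let $Q$ be a section of $G$, and let $x$ be a vector not fixed by $Q$. We show by induction on $h(Q)$ that $(Q,x)$ has a cut of degree at most
$$
6^{h(Q)}\kappa X^2 .
$$

We may assume that $Qx$ spans the module and that $Q$ acts faithfully. Then no nontrivial normal subgroup fixes $x$. Let $N\ne1$ be the bottom term of a shortest series of layers for $Q$.

If $N$ is non-abelian, it contains a non-abelian minimal normal subgroup of $Q$. Corollary 5.3 supplies the cut.

If $N$ is abelian, apply Corollary 4.2. Its first alternative gives a cut of degree at most $3L\le\kappa X^2$. In its second alternative, apply the induction hypothesis to $(Q/N,\Phi(x))$ and compose with $\Phi$. Since $h(Q/N)\le h(Q)-1$, this gives the claimed degree.

Lemmas 2.4 and 3.5 now yield
$$
R(G)\le L\cdot6^{8\log_2L+13}\,\kappa X^2=O\big(L^{30}\mu^{2c+8}\big).
$$
For $G\le\mathbb S_n$, we have $\mu\le n$ and $L=O(n\log n)$. For solvable $G$, only the abelian step occurs, so
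$$
R(G)\le3L^2\cdot6^{3\log_2L+9}=O(L^{10}).
$$
Lemma 3.5(1) completes the proof. ∎

## 7. Arbitrary finite groups

To remove the dependence on $\mu$, we keep track of denominators. Retain $p$ and $\kappa$ from Section 5.

For $x$ in a lattice, let $A_k$ be the set of restrictions to $Gx$ of integral polynomials of degree at most $k$. Put $A=\bigcup_kA_k$. This is a finitely generated $\mathcal O$-module, so there is a least $t(x)$ with $A_{t(x)}=A$. Let $t(G)$ be the supremum of $t(x)$ over all lattices and vectors. Since $A$ spans all functions on the orbit, $R(G)\le t(G)$.

**Lemma 7.1 (Rescaling).** *Let $x_0$ be the mean of $Gx$, and suppose $x-x_0=p^ax'$ with $x'\in\Lambda$ and $a\ge0$. Every monomial of degree greater than $t(x')$ in the coordinates of $y-x_0$ restricts on $Gx$ to an element of $p^aA_{t(x')}$. In particular, $t(x)\le t(x')$.*

*Proof.* The mean lies in $\Lambda$, since $p\nmid|G|$. On $Gx'$, a monomial of degree $j>t(x')$ agrees with an integral polynomial of degree at most $t(x')$. Substitute $p^{-a}(y-x_0)$ into this identity and multiply by $p^{aj}$. ∎

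**Lemma 7.2 (Passing to a subgroup).** *Let $H$ be the residual stabilizer of $x$, and let $H\le M\le G$.*

1. *The indicator of $Mx$ lies in $A_{\kappa[G:M]}$.*
2. *If that indicator lies in $A_j$, then $t(x)\le j+t(M)$.*
3. *$t(x)+1\le(\kappa+1)(t(H)+1)$.*

*Proof.* (1) Apply Lemma 5.1 with $\Omega=G/M$ and $\Delta=\{M\}$. By (2), the required indicator is
$$
\prod_{\omega\ne M}\frac{\phi_M(y)-\phi_\omega(x)}{\phi_M(x)-\phi_\omega(x)}.
$$
Its denominators are units of $\mathcal O$.

(2) The sets $uMx$ partition $Gx$. On each, a member of $A$ agrees with an integral polynomial of degree at most $t(M)$. Multiply these polynomials by the translated indicators and add them.

(3) By (1), $A$ is the direct product of its restrictions $A_Z$ to the sets $Z=uHx$. Put $b=t(H)$.

The mean of $Hx$ is congruent to $x$ modulo $p$. Apply Lemma 7.1 to $H$ with $a=1$. It shows that any integral polynomial vanishing modulo $p$ at $x$ has zero $(b+1)$-st power in $A_{Hx}/pA_{Hx}$. The analogous statement holds on every $Z$.

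Let $q$ be as in Lemma 5.1. Then $q^{b+1}$ is a unit in $A_{Hx}/pA_{Hx}$, and is zero in every other factor of $A/pA$. Hence $q^{b+1}A_b$ maps onto that factor. Translating gives
$$
A=A_{\kappa(b+1)+b}+pA.
$$
Nakayama's lemma proves (3). ∎

*Proof of Theorem 3.2.* Put $s(G)=t(G)+1$. A fixed vector has $t(x)=0$. For any other vector, Lemma 7.1 lets us assume that $x$ has mean zero and $x\notin p\Lambda$. Its residual stabilizer $H$ is then proper.

*The universal bound.* Fix $B\ge2$. By Lemma 7.2,
$$
t(x)+1\le
\begin{cases}
s(H)+\kappa B,&[G:H]\le B,\\
(\kappa+1)\,s(H),&[G:H]>B.
\end{cases}
$$
A subgroup chain has at most $L$ steps, of which at most $L/\log_2B$ are of the second kind. Iterating,
$$
s(G)\le(1+L\kappa B)(\kappa+1)^{L/\log_2B}.
$$
Taking $\log_2B=\sqrt{L\log_2L}$ proves the first assertion.

*The bound in terms of rank.* We use the following form of the Babai–Cameron–Pálfy theorem (Eberhard et al., 2026, Corollary 1.9). A primitive group of degree $m$ whose non-abelian composition factors have rank at most $r$ has order at most $m^{C_0r}$, for an absolute constant $C_0$.

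Choose a maximal subgroup $M\ge H$. Let $Q$ be the primitive group induced on $G/M$, and let $\overline M$ be its point stabilizer. Then
$$
|\overline M|\le|G|^{1-1/(C_0r)}.
$$

Apply Lemma 5.1 with $\Omega=G/M$ and $\Delta=\{M\}$. The vector $w=(\phi_\omega(x))_\omega\in\mathcal O^\Omega$ has residual stabilizer $\overline M$ in $Q$. By Lemma 7.2(1) and (3), the indicator of $\overline Mw$ on $Qw$ is an integral polynomial of degree at most $(\kappa+1)s(\overline M)$. Composing it with the $\phi_\omega$ gives the indicator of $Mx$. Lemma 7.2(2) therefore gives
$$
t(x)+1\le s(M)+\kappa(\kappa+1)s(\overline M).
$$

This argument applies to every section of $G$. Let $S(\ell)$ be the largest value of $s$ over sections of order at most $2^\ell$. Iterating in $M$ at most $L$ times gives
$$
S(\ell)\le1+L\kappa(\kappa+1)\,S\big((1-1/(C_0r))\ell\big).
$$
Since $S(\ell)=1$ for $\ell<1$, this recursion has depth $O(r\log L)$. Hence $s(G)\le L^{O(r\log L)}$. Lemma 3.5(1) completes the proof. ∎

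## 8. Conclusion

On rational data, one polynomial bound on the correlation order covers every structure that the Multi-Orbit Spectra encode, including hypergraphs with arbitrarily large edges. No such bound holds over the reals.

The result concerns exact identifiability. It gives no efficient isomorphism test. It also gives no uniform numerical stability, since rational functions can approximate the real counterexamples. The exponent is large, so for ordinary weighted graphs the theorem does not improve the known cubic bound.

**Future directions.** (1) The optimal exponent for $\mathbb S_n$ is open, and our lower bound is only quadratic. (2) We have not proved that $k_{\mathbb Q}(G)$ is polylogarithmic for every finite group. By Theorem 3.1, the remaining cases all have composition factors of Lie type with large permutation degree. (3) It would be useful to know how the precision needed in the correlations depends on the bit length of the data.

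## Appendix A. Simple groups

We derive Lemma 2.3 from the classification. Part (1) is standard; see Aschbacher and Guralnick (1989), and the descriptions of outer automorphism groups in Kleidman and Liebeck (1990). Chapter 5 of the latter also lists the orders and degree bounds used below. For parts (2) and (3), there are three cases.

**Bounded rank.** For any fixed bound on the rank, $|\operatorname{Aut}(T)|\le m^c$ for a suitable constant $c$. Part (2) is immediate. Part (3) follows by considering the regular action of $A$. This case includes the sporadic groups and the small alternating groups.

**Alternating groups of large degree.** Here $T=A_m$. A 3-cycle has at most $m^3$ conjugates. An $m^6$-dense subgroup is 6-transitive, and every finite 6-transitive group contains the alternating group (Cameron, 1981).

**Classical groups of large rank.** Let $W$ be the natural module. Then $|W|\le m^2$. A long root element differs from the identity by a matrix of rank at most two. It therefore has at most $|W|^4$ conjugates in $T$, which together with (1) proves (2).

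For (3), we use this consequence of Liebeck, Praeger and Saxl (1990, Theorem A). In a factorization of an almost simple classical group of sufficiently large rank into two maximal subgroups not containing its socle, a parabolic factor must stabilize a point, a hyperplane, or a maximal totally singular subspace.

Let $B\le A$ be $2|W|^3$-dense, and put $A_0=A\cap P\Gamma L(W)$ and $B_0=B\cap A_0$. Since $[A:A_0]\le2$, the group $B_0$ is transitive on totally singular 3-spaces. In the linear case, this means all 3-spaces.

If $T\not\le B_0$, choose a maximal subgroup of $B_0T$ containing $B_0$. It does not contain $T$. Together with the stabilizer of a 3-space, it gives a factorization excluded above. Hence $T\le B$. ∎

## Appendix B. Counting layers

We prove Lemma 2.4. Layers are closed under normal subgroups, quotients and subdirect products. The last assertion uses Scott's lemma, and the fact that an abelian group and a product of non-abelian simple groups have no nontrivial common quotient.

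Every group therefore has a smallest normal subgroup whose quotient is a layer. Iterating this operation gives a characteristic series of length $h(G)$. It follows that:

- $h$ does not increase under normal subgroups or quotients;
- $h(G)\le h(N)+h(G/N)$ for $N\trianglelefteq G$;
- the value of $h$ on a subdirect product is at most its maximum on the factors.

**Permutation groups.** A primitive group of degree $m$ has composition length at most $5\log_2m$ (Eberhard et al., 2026, Theorem 1.8). We deduce that every permutation group $P$ of degree $n$ has
$$
h(P)\le5\log_2n.
$$
By the subdirect-product property, we may assume $P$ is transitive and $n>1$. Choose a system of minimal blocks of size $m>1$, allowing $m=n$. The kernel of the action on blocks is a subdirect product of normal subgroups of primitive groups of degree $m$. It contributes at most $5\log_2m$. By induction, the action on blocks contributes at most $5\log_2(n/m)$.

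**Arbitrary groups.** The solvable radical of $G$ has derived length at most $3\log_2L+9$ (Glasby, 1989). This proves the solvable case.

In the quotient by the radical, the socle is a product of at most $L$ non-abelian simple groups, and has trivial centralizer. It contributes one layer. Modulo the socle, the kernel of the action on these factors embeds in the product of their outer automorphism groups. It contributes at most three layers. The remaining quotient is a permutation group of degree at most $L$. Altogether,
$$
h(G)\le(3\log_2L+9)+1+3+5\log_2L=8\log_2L+13. \qquad\blacksquare
$$
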